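\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\ax}[1]{\textbf{#1}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{An Ordinal Characterization of Concentration of Power\\ in Approval Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sum of squared Deegan-Packel indices measures how concentrated power is in a monotonic voting game. Its characterization by Abe (2026) rests on an axiom that prescribes a formula, an average weighted by the Dice index. This leaves open whether someone who doubts that formula has a reason to accept the measure.

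We show that no formula needs to be assumed. On the class of all monotonic voting games, a nonconstant measure satisfies four ordinal axioms (symmetry, consistency, a seat property, and an overlap property) if and only if it is a strictly monotone transformation of the sum of squared Deegan-Packel indices. Adding replication leaves exactly the multiples of this sum. We also show that symmetry, consistency, replication, irrelevance of null players, and a stronger seat property characterize the multiples of the Hannah-Kay indices of positive order, applied to the Deegan-Packel index.
\end{abstract}

\section{Introduction}\label{SEC_INTRO}

A committee that accepts or rejects proposals can be described by listing the coalitions that are able to pass them. Power indices, such as those of Shapley and Shubik (1954), Banzhaf (1965), Deegan and Packel (1978), and Holler (1982), turn this description into a number for each member.

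The usual way to evaluate the concentration of power is to choose one of these indices and then summarize the resulting vector. Dumont and Caulier (2005) and Petr\'oczy and Csat\'o (2024) do so with the Herfindahl-Hirschman index or its reciprocal, and Laruelle and Valenciano (2004) axiomatize an inequality index on power profiles. A second approach imposes axioms on the games themselves, so that the power index is part of the conclusion. Einy and Peleg (1991) take this approach to linear inequality measures for transferable utility games. Laruelle and Valenciano (2000) discuss its difficulties for voting games.

The closest work to ours is Abe (2026), who carries out the second approach for monotonic voting games. His Proposition 4.1 characterizes the multiples of $H=\sum_i DP_i^2$, where $DP$ is the Deegan-Packel index. Three of his four axioms are mild. The fourth, Average, states that the value of every game is a Dice-weighted average of the values of unanimity games. It specifies the whole measure, apart from those values and one integer. We ask whether $H$ can be derived without postulating such a formula.

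The purpose of this paper is to show that it can. We obtain three results.
\begin{itemize}
\item Four axioms that use only comparisons between games force a nonconstant measure to rank all games as $H$ does, or in exactly the reverse order (Proposition \ref{PROP_ORD}). No averaging, continuity, or normalization is assumed. Abe's replication axiom then gives $\mu=aH$ (Corollary \ref{COR_REP}).
\item One of the four axioms says that only the sizes and pairwise overlaps of minimal winning coalitions matter. If we drop it, strengthen our seat axiom, and impose replication and irrelevance of null players, then the Deegan-Packel index is still forced. The admissible measures are the multiples of its Hannah-Kay indices of positive order (Proposition \ref{PROP_HK}). A single comparison between two small games selects $H$ from this family.
\item The Dice index can be derived as well. Under symmetry, duplication, irrelevance of null players, and the weak seat axiom, it is essentially the only overlap weight for which a nonzero measure obeys an averaging formula (Proposition \ref{PROP_DICE}).
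\end{itemize}
Abe's four axioms jointly imply the four axioms of Proposition \ref{PROP_ORD}, and the converse fails. The comparison does not hold axiom by axiom. In particular, we use his symmetric game property, while his characterization needs only its weak form. We show that the weak form is insufficient for our result.

The main idea is to move seats between players who hold the same numbers of seats in minimal winning coalitions of each size. Such moves take an arbitrary game apart and show that the ranking has an additive representation over players. The representation initially takes values in an ordered vector space, which allows us to do without continuity.

Section \ref{SEC_PREL} fixes notation, and Section \ref{SEC_AX} presents the axioms. Section \ref{SEC_CHAR} proves the ordinal characterization. Section \ref{SEC_ALT} treats the Hannah-Kay family and general overlap weights. Section \ref{SEC_APL} considers the United Nations Security Council (UNSC), and Section \ref{SEC_CONC} concludes.

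\section{Preliminaries}\label{SEC_PREL}

A \textit{monotonic voting game}, or simply a game, is a pair $A=(N,W)$. Here $N\subset\mathbb N$ is finite and nonempty, and the family $W\subseteq 2^N$ of winning coalitions contains $N$, omits $\emptyset$, and is closed under supersets. Let $\mV$ be the class of all games. We write $M(A)$ for the family of minimal winning coalitions and put $m(A)=|M(A)|$. The families that occur as $M(A)$ are the nonempty \textit{antichains} of nonempty subsets of $N$, that is, families in which no member contains another. A player is \textit{null} if she is in no member of $M(A)$. Let $n(A)$ be the number of non-null players.

The \textit{symmetric} games are the games $K_{n,s}$, $1\le s\le n$, in which any $s$ of the $n$ players win. We write $U_n=K_{n,n}$. The unanimity game $(N,u_S)$ has $S$ as its only minimal winning coalition.

The \textit{profile} of a player in a family of coalitions is the vector $d=(d_s)_{s\ge1}$, where $d_s$ counts the coalitions of size $s$ that contain her. Let $e_s$ be the $s$th unit vector, and put
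\[
|d|=\sum_s d_s,\qquad w(d)=\sum_s \frac{d_s}{s}.
\]
If $d^i$ is the profile of $i$ in $M(A)$, her Deegan-Packel index is $DP_i(A)=w(d^i)/m(A)$. These numbers sum to one. The measure of Abe (2026) is
\begin{equation}\label{eq_H}
H(A)=\sum_{i\in N}DP_i(A)^2=\frac1{m(A)^2}\sum_{S,T\in M(A)}\frac{|S\cap T|}{|S|\,|T|},
\end{equation}
where the second expression follows by expanding the squares.

If $A$ and $B$ have disjoint player sets, $A\oplus B$ is the game on the union of these sets with $M(A\oplus B)=M(A)\cup M(B)$. Thus a proposal passes when either committee approves it. We write $kA$ for a sum of $k$ disjoint copies of $A$. A \textit{$t$-replica} of $A$ is obtained by replacing each player with $t$ copies, both in $N$ and in every minimal winning coalition.

\section{Concentration measures and axioms}\label{SEC_AX}

A \textit{concentration measure} is a function $\mu:\mV\to\mR$.

\subsection{Symmetry, replication, and average}

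We take three axioms from Abe (2026).
\begin{itemize}
\item[] Symmetric Game Property (\ax{SYM}). All symmetric games on a given player set have the same value.
\item[] Replication (\ax{REP}). If $A'$ is a $t$-replica of $A$, then $\mu(A')=\mu(A)/t$.
\item[] Minimal Winning Coalition Property (\ax{MWC}). If $M(A)=M(A')$, then $\mu(A)=\mu(A')$.
\end{itemize}
His axiom \ax{WSYM} restricts \ax{SYM} to the games $K_{n,1}$ and $U_n$. His Duplication axiom \ax{DUP} requires $\mu(\{i,j\},u_{\{i,j\}})=\frac12\mu(\{i\},u_{\{i\}})$ for all $i\ne j$. His Average axiom \ax{AVE} requires that, for some $k\ge1$ and all games $A=(N,W)$,
\begin{equation}\label{eq_AVE}
\mu(A)=\frac1{m(A)^k}\sum_{S_1,\dots,S_k\in M(A)}\delta(S_1,\dots,S_k)\,\frac{\mu(N,u_{S_1})+\dots+\mu(N,u_{S_k})}{k},
\end{equation}
where $\delta(S_1,\dots,S_k)=k|S_1\cap\dots\cap S_k|/(|S_1|+\dots+|S_k|)$ is the Dice index. He proves that \ax{WSYM}, \ax{DUP}, \ax{MWC}, and \ax{AVE} hold if and only if $\mu=aH$ for some $a\in\mR$.

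\subsection{Consistency}

Suppose that either of two separate committees can approve a proposal. If power becomes more concentrated in one and no less concentrated in the other, while each keeps its share of the minimal winning coalitions, then overall concentration should rise. This adapts subgroup consistency from inequality measurement (see Shorrocks, 1984).
\begin{itemize}
\item[] Consistency (\ax{CON}). Suppose that $A\oplus B$ and $A'\oplus B'$ are defined and $m(A)/m(B)=m(A')/m(B')$. If $\mu(A)\ge\mu(A')$ and $\mu(B)\ge\mu(B')$, then $\mu(A\oplus B)\ge\mu(A'\oplus B')$. The conclusion is strict if either premise is strict.
\end{itemize}
Given \ax{MWC}, this is a weakening of \ax{AVE}. Indeed, $\delta$ vanishes on tuples that mix coalitions of $A$ and $B$, so (\ref{eq_AVE}) yields
\begin{equation}\label{eq_sum}
\mu(A\oplus B)=\lambda^k\mu(A)+(1-\lambda)^k\mu(B),\qquad \lambda=\frac{m(A)}{m(A)+m(B)}.
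\end{equation}

\subsection{Seats}

Let $j\in S\in M(A)$ and $i\in N\setminus S$, and suppose that $S'=(S\setminus\{j\})\cup\{i\}$ is not in $M(A)$. A game $A'$ on $N$ results from \textit{moving a seat from $j$ to $i$} if
\[
M(A')=(M(A)\setminus\{S\})\cup\{S'\}.
\]
Let $d$ and $d'$ be the profiles of $i$ and $j$, respectively, in $M(A)\setminus\{S\}$.

Under the Pigou-Dalton principle, whether a transfer raises inequality depends only on the holdings of the two people involved. We keep this feature, with seats as the holdings.\footnote{Aleandri, Fragnelli, and Moretti (2022) use the numbers of minimal winning coalitions of each size to rank the players of a game.}
\begin{itemize}
\item[] Weak Seat Property (\ax{WSEAT}). Over all moves of a seat, $\sgn(\mu(A')-\mu(A))$ is a function of $(d,d')$.
\end{itemize}
A stronger version lets the two players' seats in coalitions of equal size cancel.
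\begin{itemize}
\item[] Seat Property (\ax{SEAT}). Over all moves of a seat, $\sgn(\mu(A')-\mu(A))$ is a function of $d-d'$.
\end{itemize}
Neither axiom says what the sign is. In particular, neither says how a seat in a small coalition compares with a seat in a large one.

\subsection{Overlap}

Abe (2026) motivates his measure by the overlap among minimal winning coalitions. Our last axiom says that sizes and pairwise overlaps contain all relevant information. It does not say how to evaluate them.
\begin{itemize}
\item[] Overlap Property (\ax{OVL}). If a bijection $\sigma:M(A)\to M(A')$ satisfies $|\sigma(S)\cap\sigma(T)|=|S\cap T|$ for all $S,T\in M(A)$, including $S=T$, then $\mu(A)=\mu(A')$.
\end{itemize}

\section{Axiomatic characterization}\label{SEC_CHAR}

\subsection{Characterization}

The following is our main result.

\begin{proposition}\label{PROP_ORD}
A measure $\mu:\mV\to\mR$ satisfies \ax{SYM}, \ax{CON}, \ax{WSEAT}, and \ax{OVL} if and only if there is $\varepsilon\in\{-1,0,1\}$ such that for all $A,B\in\mV$,
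\begin{equation}\label{eq_main}
\sgn(\mu(A)-\mu(B))=\varepsilon\cdot\sgn(H(A)-H(B)).
\end{equation}
\end{proposition}

Thus, if a measure satisfying these axioms regards $U_1$ as more concentrated than $U_2$, it is a strictly increasing transformation of $H$. Replication determines the transformation.

\begin{corollary}\label{COR_REP}
A measure $\mu$ satisfies \ax{SYM}, \ax{CON}, \ax{WSEAT}, \ax{OVL}, and \ax{REP} if and only if $\mu=aH$ for some $a\in\mR$.
\end{corollary}
\begin{proof}
Assume the axioms, put $a=\mu(U_1)$, and write $H(A)=p/q$ with positive integers $p,q$. By (\ref{eq_H}), $H$ satisfies \ax{REP}, so a $p$-replica of $A$ has the same $H$-value as $U_q$. Proposition \ref{PROP_ORD} and \ax{REP} give $\mu(A)/p=\mu(U_q)=a/q$. The converse follows from Proposition \ref{PROP_ORD} and \ax{REP} for $H$.
\end{proof}

\subsection{Additive representation}

Call $\mu$ \textit{invariant} if $\mu(A)$ depends only on the isomorphism type of $M(A)$. This follows from \ax{OVL}, and also from \ax{MWC} together with \ax{REP} for $t=1$. Throughout this subsection, $\mu$ is invariant and satisfies \ax{SYM}, \ax{CON}, and \ax{WSEAT}. We identify a game with its antichain and take disjoint copies when forming sums. A \textit{new} player is one who belongs to none of the coalitions constructed so far. Induction on $k$ using \ax{CON} gives
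\begin{equation}\label{eq_copies}
\sgn(\mu(kA)-\mu(kB))=\sgn(\mu(A)-\mu(B))\qquad\text{for all }A,B\text{ and }k\ge1.
\end{equation}

The first lemma uses the construction of an ordered group of differences, familiar from measurement theory (Krantz et al., 1971).

\begin{lemma}\label{LEM_PHI}
There are a totally ordered $\mQ$-vector space $\Gamma$ and an invariant map $\Phi:\mV\to\Gamma$ such that $\Phi(U_1)=0$, $\Phi(A\oplus B)=\Phi(A)+\Phi(B)$, and
\[
\sgn(\Phi(A)-\Phi(B))=\sgn(\mu(A)-\mu(B))\qquad\text{whenever }m(A)=m(B).
\]
\end{lemma}
\begin{proof}
Every antichain is uniquely a sum of connected components. Let $F$ be the $\mQ$-vector space whose basis consists of the isomorphism types of connected antichains, and let $[A]\in F$ be the sum of the components of $A$. Extend $m$ linearly to $F$ and let $F_0$ be its kernel. Each $x\in F_0$ can be written as $([A]-[B])/k$ with $k\ge1$ and $m(A)=m(B)$. Give $x$ the sign of $\mu(A)-\mu(B)$.

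This sign is well defined. If also $x=([A']-[B'])/k'$, then $k'A\oplus kB'$ and $k'B\oplus kA'$ are isomorphic. Suppose that the first representation gives a larger sign than the second. Then $\mu(A)\ge\mu(B)$ and $\mu(B')\ge\mu(A')$, with at least one strict inequality. By (\ref{eq_copies}) and \ax{CON}, $\mu(k'A\oplus kB')>\mu(k'B\oplus kA')$, contradicting invariance.

Negation reverses signs, and multiplication by a positive rational preserves them by (\ref{eq_copies}). By \ax{CON}, a sum of two nonnegative vectors is nonnegative, and it is positive if either summand is. Hence the vectors of sign zero form a subspace, and the quotient $\Gamma$ of $F_0$ by this subspace is totally ordered. Let $\Phi(A)$ be the class of $[A]-m(A)[U_1]$.
\end{proof}

Let $P$ be the set of finitely supported vectors of nonnegative integers with $d_1=0$. The profile of a player in an antichain lies in $P\cup\{e_1\}$. For $d\in P$, the \textit{star} $Z_d$ has $d_s$ coalitions of size $s$ for each $s$, all containing one player, the \textit{center}, and otherwise disjoint. The star $Z_0$ is the empty family with a null center, and we put $\Phi(Z_0)=0$.

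\begin{lemma}\label{LEM_G}
There is $G:P\cup\{e_1\}\to\Gamma$ with $G(0)=G(e_1)=0$ that has the following properties.
\begin{itemize}
\item[(i)] For every game, $\Phi(A)=\sum_iG(d^i)$.
\item[(ii)] Put $D_s(d)=G(d+e_s)-G(d)$ for $d\in P$ and $s\ge2$. There is a weak order $\succsim$ on $P$ such that, for every $s\ge2$, $D_s(d)\ge D_s(d')$ if and only if $d\succsim d'$.
\item[(iii)] If $\mu$ satisfies \ax{SEAT}, then $d\succsim d'$ if and only if $d+d''\succsim d'+d''$, for all $d,d',d''\in P$.
\end{itemize}
\end{lemma}
\begin{proof}
A one-person coalition is a component on which $\Phi$ vanishes, so for (i) we may assume that all coalitions have at least two members. Observe that a move between players with equal profiles leaves $\mu$ unchanged: by \ax{WSEAT}, the move and its reverse have the same sign.

Suppose that adding a coalition $S$ to a possibly empty antichain $M$ produces an antichain. We claim that the change in $\Phi$ depends only on the profiles in $M$ of the members of $S$. For each $i\in S$, adjoin a disjoint star whose center $i^*$ has the profile that $i$ has in $M$. Let $Z$ be the union of these stars. Now move the seat of $i$ in $S$ to $i^*$, for one player $i$ after another.

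Each move produces an antichain. The modified coalition contains no member of $M$, because $S$ contains none. It is contained in no member of $M$, because it includes a center. It meets each member of $Z$ in at most one player. Since each move is between equal profiles, $\Phi$ stays constant. With $S^*=\{i^*:i\in S\}$, we obtain
\[
\Phi(M\cup\{S\})+\Phi(Z)=\Phi(M)+\Phi(Z\cup\{S^*\}).
\]
This proves the claim. For $|S|=s$, the change in $\Phi$ is therefore a symmetric function $f_s:P^s\to\Gamma$ of the members' profiles.

Next let $d\in P$ and $\mathbf b\in P^{s-1}$. Take $s$ disjoint stars with these profiles, and let $S$ be the set of their centers. Let $T$ consist of the first center and $t-1\ge1$ new players. Adding $S$ and $T$ in the two possible orders gives
\[
f_s(d,\mathbf b)+f_t(d+e_s,\mathbf 0)=f_t(d,\mathbf 0)+f_s(d+e_t,\mathbf b).
\]
Thus $f_s(d+e_t,\mathbf b)-f_s(d,\mathbf b)$ does not depend on $\mathbf b$. By induction on $|d|$, neither does $f_s(d,\mathbf b)-f_s(0,\mathbf b)$. Apply this to each argument in turn. Since $f_s(0,\mathbf 0)=\Phi(U_s)$, we get
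\begin{equation}\label{eq_f}
f_s(b^1,\dots,b^s)=\sum_{l=1}^s f_s(b^l,\mathbf 0)-(s-1)\Phi(U_s).
\end{equation}
For $d\in P$, define
\[
G(d)=\Phi(Z_d)-\sum_s d_s\,\frac{s-1}{s}\,\Phi(U_s).
\]
Then $D_s(d)=f_s(d,\mathbf 0)-\frac{s-1}s\Phi(U_s)$, so (\ref{eq_f}) equals $\sum_l D_s(b^l)$. Adding coalitions one at a time proves (i).

For (ii) and (iii), add to $Z_d\oplus Z_{d'}$ a coalition consisting of the center of $Z_{d'}$ and $s-1$ new players. Move that center's seat in this coalition to the center of $Z_d$. The change in $\Phi$ is $D_s(d)-D_s(d')$. Its sign depends only on $(d,d')$ under \ax{WSEAT}, and only on $d-d'$ under \ax{SEAT}.
\end{proof}

The last lemma extracts the consequences of symmetry. Call a game $K$ \textit{calibrated} if $\mu(K)=\mu(U_{n(K)})$. Symmetric games are calibrated. If $K$ is calibrated and $n=n(K)$, then (\ref{eq_copies}) and \ax{SYM} give
\[
\mu(kK)=\mu(kK_{n,1})=\mu(K_{kn,1})=\mu(U_{kn}),
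\]
so $kK$ is calibrated too. The \textit{ratio} of $K$ is $r(K)=m(K)/n(K)$. Let $Y$ be the set of ratios of calibrated games.

\begin{lemma}\label{LEM_PSI}
There is $\psi:Y\to\Gamma$ with $\psi(1)=0$ that has the following properties.
\begin{itemize}
\item[(i)] If $K$ is calibrated, then $\Phi(K)=m(K)\psi(r(K))$. If, in addition, all its non-null players have profile $d$, then $G(d)=w(d)\psi(w(d))$.
\item[(ii)] Let $\lambda_1,\dots,\lambda_q$ be rationals with sum zero, and let $y_l,\rho y_l\in Y$ for all $l$. Then $\sum_l\lambda_l\psi(y_l)$ and $\sum_l\lambda_l\psi(\rho y_l)$ have the same sign.
\end{itemize}
\end{lemma}
\begin{proof}
If calibrated games $K$ and $K'$ have the same ratio, then $m(K')K$ and $m(K)K'$ agree in $m$ and $n$. They therefore agree in $\mu$ and in $\Phi$. Hence $\Phi(K)/m(K)$ depends only on $r(K)$, which defines $\psi$. If all non-null players have profile $d$, then $m(K)=n(K)w(d)$ and $\Phi(K)=n(K)G(d)$. This proves (i).

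For (ii), we clear denominators and repeat terms, so that the task is to compare $\sum_{l\le p}\psi(y_l)$ with $\sum_{p<l\le2p}\psi(y_l)$. For a sufficiently divisible integer $L$, there are calibrated games $A_l$ and $A_l'$ with ratios $y_l$ and $\rho y_l$ such that $m(A_l)=L$ and $m(A_l')=\rho L$. Both have $L/y_l$ non-null players, so $\mu(A_l)=\mu(A_l')$. By \ax{CON},
\[
\mu(A_1\oplus\dots\oplus A_p)=\mu(A'_1\oplus\dots\oplus A'_p),
\]
and the same holds for the indices $p+1,\dots,2p$. Lemma \ref{LEM_PHI} now gives (ii).
\end{proof}

\subsection{Proof of Proposition \ref{PROP_ORD}}

\begin{proof}
We begin with uniqueness. Assume the four axioms, so that the three lemmas apply. For $s,t\ge2$, put
\[
E_s(d)=D_s(d)-D_s(0),\qquad c(s,t)=E_s(e_t)=G(e_s+e_t)-G(e_s)-G(e_t).
\]
Note that $c(s,t)=c(t,s)$.

\step{Step 1: Consequences of \ax{OVL}.} We show that
\begin{equation}\label{eq_lin}
E_s(d)=\sum_t d_t\,c(s,t)\qquad\text{if }s\ge|d|\text{ or }d_2=0.
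\end{equation}
Suppose that $s\ge|d|$. Add to $Z_d$ a coalition of size $s$ that contains either the center, or one noncentral member of each coalition of $Z_d$, and fill its remaining seats with new players. In both cases it meets every old coalition in exactly one player. By \ax{OVL} and Lemma \ref{LEM_G}(i), $E_s(d)=\sum_td_tE_s(e_t)$.

Now let $d,d'\in P$ satisfy $d_2=d_2'=0$, and take three players $i,j,j'$. For each $t$, form $d_t$ coalitions of size $t$ containing $\{i,j\}$ and $d'_t$ coalitions of size $t$ containing $\{i,j'\}$. Fill every remaining seat with a different new player. All sizes are at least three, so this family is an antichain. Add a coalition of size $s$ consisting either of $i$ and new players, or of $j,j'$ and new players. Again it meets every old coalition in exactly one player. Hence $E_s(d+d')=E_s(d)+E_s(d')$, which proves the second case of (\ref{eq_lin}).

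\step{Step 2: Symmetric games.} Let $Y_0\subseteq Y$ be the set of ratios of symmetric games. It contains $1/k=r(U_k)$ and $k/2=r(K_{k+1,2})$ for all $k\ge1$. Call three points of $Y_0$ \textit{aligned} if $\psi$ agrees on them with an affine map $\mQ\to\Gamma$. For distinct points, this means
\[
(y_3-y_2)\psi(y_1)+(y_1-y_3)\psi(y_2)+(y_2-y_1)\psi(y_3)=0.
\]
By Lemma \ref{LEM_PSI}(ii), alignment depends only on the proportions $y_1:y_2:y_3$.

Let $s\ge3$. By (\ref{eq_lin}),
\begin{equation}\label{eq_pure}
G(ke_s)=kG(e_s)+\binom k2c(s,s).
\end{equation}
Each player of $K_{n,s}$ has profile $ke_s$ with $k=\binom{n-1}{s-1}$. For these $k$, Lemma \ref{LEM_PSI}(i) gives
\[
\psi(k/s)=sG(e_s)+\frac{s(k-1)}2\,c(s,s),
\]
which is affine in $k$. Put $\tau_s=s(s+1)/2$. The games $K_{s,s},K_{s+1,s},K_{s+2,s}$ show that triples in the proportions $1:s:\tau_s$ are aligned. The games $K_{3,3},K_{4,3},K_{s+2,3}$ show the same for $1:3:\tau_s$.

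Any three points of $Y_0$ are proportional to integers $s_1,s_2,s_3\ge3$. Let $L$ be a common multiple of $3$ and all $s_l$ and $\tau_{s_l}$. The affine map that agrees with $\psi$ at $1/L$ and $3/L$ agrees with it at each $\tau_{s_l}/L$, and therefore at each $s_l/L$. So every triple is aligned. As $\psi(1)=0$, there is $\gamma\in\Gamma$ with $\psi(y)=(y-1)\gamma$ on $Y_0$. Consequently,
\begin{equation}\label{eq_quad}
G(d)=w(d)(w(d)-1)\gamma
\end{equation}
holds for every profile of a symmetric game, including $e_s$, $se_s$, and $ke_2$.

For $s\ge3$, take $k=s$ in (\ref{eq_pure}) and use (\ref{eq_quad}) and (\ref{eq_lin}). For $s=2$, use (\ref{eq_quad}) directly. In both cases,
\begin{equation}\label{eq_diag}
c(s,s)=\frac{2\gamma}{s^2},\qquad E_s(se_s)=\frac{2\gamma}{s}.
\end{equation}

\step{Step 3: Seats of different sizes.} Let $s,t\ge2$ be distinct. Equation (\ref{eq_lin}) applies to $E_s(te_t)$ and $E_t(se_s)$. Together with (\ref{eq_diag}), it gives
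\[
D_s(se_s)-D_s(te_t)=\frac{2\gamma-st\,c(s,t)}{s},\qquad
D_t(se_s)-D_t(te_t)=\frac{st\,c(s,t)-2\gamma}{t}.
\]
By Lemma \ref{LEM_G}(ii), these two quantities have the same sign. Both must therefore vanish, and $c(s,t)=2\gamma/(st)$. Thus (\ref{eq_lin}) becomes
\begin{equation}\label{eq_E}
E_s(d)=\frac{2w(d)}{s}\gamma\qquad\text{if }s\ge|d|\text{ or }d_2=0.
\end{equation}
Given any $d\in P$, obtain $d'$ by replacing each $e_2$ with $2e_4$. Then $w(d')=w(d)$, and (\ref{eq_E}) for large $s$ shows that $d\sim d'$. Hence $E_s(d)=E_s(d')=2w(d)\gamma/s$ for every $s\ge2$. Since $D_s(0)=(s^{-2}-s^{-1})\gamma$, induction on $|d|$ proves (\ref{eq_quad}) on all of $P$. It also holds at $e_1$. Summing over players, we obtain
\[
\Phi(A)=\bigl(m(A)^2H(A)-m(A)\bigr)\gamma.
\]
This proves (\ref{eq_main}), with $\varepsilon=\sgn\gamma$, whenever $m(A)=m(B)$.

\step{Step 4: Different numbers of coalitions.} By (\ref{eq_H}), $m^2H$ is additive under $\oplus$, so $H$ obeys (\ref{eq_sum}) with exponent $2$. Also, $H=1/n$ on sums of copies of a symmetric game.

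Let $A$ and $B$ be arbitrary. Choose symmetric games $K,K'$ such that $m(A)H(A)$ and $m(B)H(B)$ lie strictly between $r(K)$ and $r(K')$. Write
\[
m(A)H(A)=\lambda_A r(K)+(1-\lambda_A)r(K'),
\]
define $\lambda_B$ likewise, and choose $L\ge1$ such that $L$, $L\lambda_A$, and $L\lambda_B$ are integers. For sufficiently divisible $k$, the numbers
\[
p=\frac{k\lambda_Am(A)}{m(K)},\quad q=\frac{k(1-\lambda_A)m(A)}{m(K')},\quad
u=\frac{p\,n(K)}{L\lambda_A},\quad v=\frac{q\,n(K')}{L(1-\lambda_A)}
\]
are positive integers. The games $kA$ and $pK\oplus qK'$ agree in $m$ and $H$, and hence in $\mu$ by Step 3. Put
\[
A^*=(L\lambda_A)U_u\oplus(L-L\lambda_A)U_v.
\]
Its two summands are calibrated and have the same numbers of players as $pK$ and $qK'$. In both sums, the coalitions are divided in the proportions $\lambda_A:(1-\lambda_A)$. So \ax{CON} gives $\mu(A^*)=\mu(kA)$, and (\ref{eq_sum}) gives $H(A^*)=H(kA)=H(A)/k$.

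Construct $B^*$ in the same way, with a common $k$. Since $m(A^*)=m(B^*)=L$, Step 3 and (\ref{eq_copies}) yield
\[
\sgn(\mu(A)-\mu(B))=\sgn(\mu(A^*)-\mu(B^*))=\varepsilon\cdot\sgn(H(A)-H(B)).
\]

\medskip
For sufficiency, note that $H$ satisfies \ax{SYM} and \ax{OVL} by (\ref{eq_H}), and \ax{CON} by (\ref{eq_sum}). Moving a seat in a coalition of size $s$ changes $m^2H$ by $2(w(d)-w(d'))/s$, so $H$ satisfies \ax{SEAT}. All four axioms are preserved by strictly increasing and strictly decreasing transformations, and constant measures satisfy them.
\end{proof}

Step 3 explains the appearance of the Deegan-Packel index. The axioms force $s$ seats in coalitions of size $s$ to be equivalent to $t$ seats in coalitions of size $t$, although none of them assigns a weight to a seat.

\subsection{Axiomatic independence of Proposition \ref{PROP_ORD}}\label{SEC_IND}

Each measure below satisfies \ax{REP}, \ax{MWC}, and exactly three of the four axioms. The sums run over $M(A)$.
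\begin{itemize}
\item Without \ax{SYM}: Let $f^1(A)=m(A)^{-2}\sum_S1/|S|$. It satisfies \ax{OVL} and (\ref{eq_sum}) with $k=2$, and moving a seat never changes it. However, $f^1(K_{3,2})=1/6\ne1/3=f^1(U_3)$. Since $f^1(K_{n,1})=f^1(U_n)=1/n$, this also shows that \ax{WSYM} cannot replace \ax{SYM}.

\item Without \ax{CON}: Let $f^2(A)=\sum_{S,T}|S\cap T|/(\sum_S|S|)^2$, the sum of squared Holler indices. It satisfies \ax{SYM} and \ax{OVL}, and the sign of a move is that of $|d|-|d'|$. It is nonconstant and ties $U_1\oplus U_2$ with $U_3$, whose $H$-values are $3/8$ and $1/3$. By Proposition \ref{PROP_ORD}, it violates \ax{CON}.

\item Without \ax{WSEAT}: Obtain $f^3$ from the last expression in (\ref{eq_H}) by keeping only the terms with $|S|=|T|$. It satisfies \ax{SYM}, \ax{OVL}, and (\ref{eq_sum}) with $k=2$. It is nonconstant and ties $\{\{1,2\},\{1,3,4\}\}$ with $\{\{1,2\},\{3,4,5\}\}$, which $H$ does not. Hence it violates \ax{WSEAT}.

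\item Without \ax{OVL}: Let $f^4(A)=(\sum_iDP_i(A)^3)^{1/2}$. Proposition \ref{PROP_HK} and Corollary \ref{COR_ONE} below verify the claim.
\end{itemize}

\section{Alternative measures}\label{SEC_ALT}

\subsection{Hannah-Kay indices of the Deegan-Packel shares}

We now drop the restriction to pairwise overlaps. For $\alpha>0$, define
\[
H_\alpha(A)=\Bigl(\sum_iDP_i(A)^\alpha\Bigr)^{1/(\alpha-1)}\quad(\alpha\ne1),\qquad
H_1(A)=\prod_iDP_i(A)^{DP_i(A)},
\]
where $i$ runs over the non-null players. Thus $H_2=H$. As functions of a share vector, these are the concentration indices of Hannah and Kay (1977), and $-\log H_\alpha$ is the entropy of R\'enyi (1961). Characterizations on share vectors are well known; see Leinster (2021). In the next result, the share vector is itself derived from the axioms.

\begin{proposition}\label{PROP_HK}
A measure $\mu:\mV\to\mR$ satisfies \ax{SYM}, \ax{REP}, \ax{MWC}, \ax{CON}, and \ax{SEAT} if and only if $\mu=aH_\alpha$ for some $a\in\mR$ and $\alpha>0$.
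\end{proposition}
\begin{proof}
For real $\alpha$ and $y>0$, let $h_\alpha(y)=(y^{\alpha-1}-1)/(\alpha-1)$, with $h_1=\log$. Put $g_\alpha(y)=yh_\alpha(y)$ and $g_\alpha(0)=0$. The function $h_\alpha$ is strictly increasing, and $g_\alpha''(y)=\alpha y^{\alpha-2}$. For $\alpha>0$, the function $g_\alpha$ is continuous and strictly convex on $[0,\infty)$, and
\begin{equation}\label{eq_gh}
\sum_ig_\alpha(w(d^i))=m(A)\,h_\alpha\bigl(m(A)H_\alpha(A)\bigr).
\end{equation}

Assume the five axioms. Then $\mu$ is invariant and Lemmas \ref{LEM_PHI}--\ref{LEM_PSI} apply. Put $a=\mu(U_1)$. By \ax{REP}, $\mu(U_n)=a/n$, and replicas of symmetric games are calibrated. In a $t$-replica of $K_{k+1,2}$, every player has profile $ke_{2t}$. Therefore $Y=\mQ_{>0}$, and
\begin{equation}\label{eq_known}
G(ke_s)=\frac ks\,\psi\Bigl(\frac ks\Bigr)\qquad\text{if }k=1,\text{ or if }k\ge1\text{ and }s\text{ is even}.
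\end{equation}
A calibrated game $K$ has value $a\,r(K)/m(K)$. Comparing such games with equal $m$ shows that $\psi=0$ if $a=0$, and that $\psi$ is strictly increasing if $a>0$.

Suppose that $a=0$. By (\ref{eq_known}), $D_2(e_2)=D_2(0)$, so $e_2\sim0$. Then $D_2(e_s)-D_2(0)=D_s(e_2)-D_s(0)=0$, so $e_s\sim0$ for all $s\ge2$. By Lemma \ref{LEM_G}(iii), every $d\in P$ satisfies $d\sim0$, and $D_s(d)=G(e_s)=0$. Hence $\Phi=0$ and $\mu(A)=\mu(K_{m(A),1})=0$.

If $a\ne0$, then $\mu/a$ satisfies the same axioms. We assume from now on that $a=1$.

\step{Step 1: Comparison with calibrated games.} For every game $A$ and rational $y>0$,
\begin{equation}\label{eq_cut}
\sgn\Bigl(\frac{\Phi(A)}{m(A)}-\psi(y)\Bigr)=\sgn\bigl(m(A)\mu(A)-y\bigr).
\end{equation}
To see this, write $y/m(A)=t/n$ with positive integers $t,n$, and let $A'$ be a $t$-replica of $A$. Choose a calibrated $K$ with ratio $y$ and $m(K)=k\,m(A)$ for some integer $k$. Then $\mu(K)=t/(kn)$. By \ax{REP} and (\ref{eq_copies}), the four differences
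\[
\mu(A)-\frac tn,\qquad \mu(A')-\mu(U_n),\qquad \mu(kA')-\mu(kU_n),\qquad \mu(kA)-\mu(K)
\]
have the same sign. Applying Lemma \ref{LEM_PHI} to the last one gives (\ref{eq_cut}).

A rational convex combination $\xi$ of values of $\psi$ equals $\Phi(A)/m(A)$ for a suitable sum $A$ of calibrated games. For such $\xi$, (\ref{eq_cut}) implies
\begin{equation}\label{eq_gap}
\begin{aligned}
\xi<\psi(1)&\ \Longrightarrow\ \xi<\psi(\kappa)\text{ for some rational }\kappa\in(0,1),\\
\xi>\psi(1)&\ \Longrightarrow\ \xi>\psi(\kappa)\text{ for some rational }\kappa>1.
\end{aligned}
\end{equation}

\step{Step 2: A real scale.} Let $0<x<y<z$ be rational. By (\ref{eq_gap}), there is $\kappa<1$ with $\psi(x/y)+\psi(1)<2\psi(\kappa)$. For rational $v\ge y$, scale this inequality by $v$ using Lemma \ref{LEM_PSI}(ii). Since $vx/y\ge x$, we get
\[
\psi(v)-\psi(x)<2\bigl(\psi(\kappa v)-\psi(x)\bigr).
\]
Iterating from $v=z$ until $\kappa^jz<y$ gives $\psi(z)-\psi(x)<2^j(\psi(y)-\psi(x))$.

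Similarly, there is $\kappa'>1$ with $\psi(1)+\psi(z/y)>2\psi(\kappa')$. Thus $\psi(z)-\psi(v)<2(\psi(z)-\psi(\kappa'v))$ for rational $0<v\le y$. Iterating from $v=x$ gives $\psi(z)-\psi(x)<2^{j'}(\psi(z)-\psi(y))$ for some $j'$. So extending an interval at either end enlarges the increment of $\psi$ by at most a finite factor. It follows that each positive increment of $\psi$ is bounded by an integer multiple of any other.

Let $\Gamma_0$ be the subspace of those $\xi\in\Gamma$ with $|\xi|\le j\psi(2)$ for some integer $j$. On $\Gamma_0$, define
\[
\pi(\xi)=\sup\{q\in\mQ:q\psi(2)\le\xi\}.
\]
This real-valued map is $\mQ$-linear and weakly increasing. By the preceding paragraph, $h=\pi\circ\psi$ is defined and strictly increasing on $\mQ_{>0}$, with $h(1)=0$ and $h(2)=1$. Apply Lemma \ref{LEM_PSI}(ii) to $\psi(y)-\psi(1)-q(\psi(2)-\psi(1))$ for rationals $q$ on either side of $h(y)$. This yields
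\[
h(\rho y)=h(\rho)+\beta(\rho)h(y),\qquad \beta(\rho)=h(2\rho)-h(\rho)>0.
\]
This is the classical equation for homogeneous means (Hardy, Littlewood, and P\'olya, 1952, Chapter III), and we solve it in the usual way. Computing $h(2\rho)$ in both orders gives $\beta=1+(\beta(2)-1)h$. If $\beta(2)=1$, then $h(\rho y)=h(\rho)+h(y)$, and monotonicity makes $h$ a positive multiple of $\log$. Otherwise $\beta$ is positive, multiplicative, and strictly monotone, and hence a power function. After multiplying $\pi$ by a positive constant, we have $\pi\circ\psi=h_\alpha$ for some real $\alpha$. Write $g=g_\alpha$.

We check that $\alpha>0$. By (\ref{eq_known}), $D_2(e_2)-D_2(0)=-\psi(1/2)>0$. So $e_2\succ0$, and $2e_2\succ e_2$ by Lemma \ref{LEM_G}(iii). The latter says that $\frac34\psi(\frac32)+\frac14\psi(\frac12)>\psi(1)$. Using (\ref{eq_gap}) and then applying $\pi$, we obtain $g(\frac32)+g(\frac12)>0=2g(1)$. Hence $g$ is not concave on $(0,\infty)$, and $\alpha>0$.

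\step{Step 3: The order of profiles.} We claim that for $d,d'\in P$,
\begin{equation}\label{eq_order}
w(d)<w(d')\ \Longrightarrow\ d\prec d'.
\end{equation}
First let $d=pe_s$ and $d'=qe_t$, with $p,q\ge0$ and $s,t$ even. Suppose that $d\succsim d'$. By Lemma \ref{LEM_G}(ii) and (iii), $R(b)=G(b+d)-G(b+d')$ is nondecreasing in every coordinate of $b\in P$. Thus $R(d)+R(d')\ge2R(0)$, that is,
\[
G(2d)-2G(d)\ge G(2d')-2G(d').
\]
Apply $\pi$ and (\ref{eq_known}). Strict convexity makes $g(2y)-2g(y)$ strictly increasing on $[0,\infty)$, so $w(d)\ge w(d')$. This proves (\ref{eq_order}) in the present case.

Next let $s,t\ge2$ be arbitrary. Consider the move between two stars from the proof of Lemma \ref{LEM_G} that changes $\Phi$ by $D_2(pe_s)-D_2(qe_t)$. The $\Phi$-values of the $2$-replicas of the two games differ by $2(D_4(pe_{2s})-D_4(qe_{2t}))$. These differences have the same sign by \ax{REP}. So (\ref{eq_order}) holds for all $pe_s$ and $qe_t$.

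Finally, let $d,d'\in P$ satisfy $w(d)<w(d')$. For an integer $J\ge1$, put
\[
k=\sum_{s:d_s>0}\bigl(\lfloor2Jd_s/s\rfloor+1\bigr),\qquad
k'=\sum_{s:d'_s>0}\bigl(\lceil2Jd'_s/s\rceil-1\bigr).
\]
By Lemma \ref{LEM_G}(iii), comparisons of profiles can be added. The case already proved therefore gives $Jd\precsim ke_2$ and $k'e_2\precsim Jd'$. For large $J$ we have $k<k'$, so $Jd\prec Jd'$. This rules out $d\succsim d'$.

\step{Step 4: Identification of the measure.} Fix $t\ge2$ and a rational $z>0$. Let $s$ be even and such that $u=s/t$ and $k=zs$ are integers. By (\ref{eq_order}),
\[
(u+l-1)e_s\prec e_t+le_s\prec(u+l+1)e_s\qquad(l\ge0).
\]
Applying $D_s$ and summing over $l=0,\dots,k-1$, we get
\[
G((u+k-1)e_s)-G((u-1)e_s)\le G(e_t+ke_s)-G(e_t)\le G((u+k+1)e_s)-G((u+1)e_s).
\]
By (\ref{eq_known}), both bounds lie in $\Gamma_0$, and their images under $\pi$ tend to $g(z+1/t)-g(1/t)$ as $s\to\infty$ through admissible values. Hence $D_t(zs\,e_s)\in\Gamma_0$ and
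\[
\pi(D_t(zs\,e_s))\longrightarrow g(z+1/t)-g(z).
\]
For $d\in P\setminus\{0\}$ and rationals $0<z<w(d)<z'$, (\ref{eq_order}) places $D_t(d)$ between $D_t(zs\,e_s)$ and $D_t(z's\,e_s)$. Let $s\to\infty$, and then let $z,z'\to w(d)$. We obtain $D_t(d)\in\Gamma_0$ and
\[
\pi(D_t(d))=g(w(d)+1/t)-g(w(d)).
\]
For $d=0$, this holds by (\ref{eq_known}). Induction gives $\pi(G(d))=g(w(d))$ on $P$, and both sides vanish at $e_1$. By (\ref{eq_gh}),
\[
\pi\bigl(\Phi(A)/m(A)\bigr)=h_\alpha\bigl(m(A)H_\alpha(A)\bigr).
\]
In view of (\ref{eq_cut}), $m(A)\mu(A)$ exceeds every positive rational below $m(A)H_\alpha(A)$ and is less than every rational above it. Therefore $\mu(A)=H_\alpha(A)$.

\medskip
For sufficiency, it is enough to consider $a=1$. The axioms \ax{SYM} and \ax{MWC} are immediate. A $t$-replica divides each Deegan-Packel share into $t$ equal parts, which gives \ax{REP}. With $\lambda$ as in (\ref{eq_sum}), $H_\alpha(A\oplus B)$ is the power mean of order $\alpha-1$ of $\lambda H_\alpha(A)$ and $(1-\lambda)H_\alpha(B)$, with weights $\lambda$ and $1-\lambda$. This gives \ax{CON}. By (\ref{eq_gh}) and strict convexity, the sign of a move is that of $w(d)-w(d')$, which gives \ax{SEAT}.
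\end{proof}

These five axioms are independent. The measures $f^1,f^2,f^3$ of Section \ref{SEC_IND} violate only \ax{SYM}, \ax{CON}, and \ax{SEAT}, respectively. The square of $H$ violates only \ax{REP}, and Abe's example $1/|N|$ violates only \ax{MWC}.

Under these axioms, a single instance of \ax{OVL} is enough to recover $H$. Let $Z$ be the star $\{\{1,2\},\{1,3\},\{1,4\}\}$. Both $Z$ and the majority game $K_{3,2}$ have three minimal winning coalitions of size two, any two of which share one player.

\begin{corollary}\label{COR_ONE}
A measure $\mu$ satisfies \ax{SYM}, \ax{REP}, \ax{MWC}, \ax{CON}, \ax{SEAT}, and $\mu(Z)=\mu(K_{3,2})$ if and only if $\mu=aH$ for some $a\in\mR$.
\end{corollary}
\begin{proof}
We have $H_\alpha(K_{3,2})=1/3$ and $DP(Z)=(\frac12,\frac16,\frac16,\frac16)$. So $H_\alpha(Z)$ is the equally weighted power mean of order $\alpha-1$ of $1/2$ and $1/6$. This mean is strictly increasing in $\alpha$ and equals $1/3$ at $\alpha=2$. Now apply Proposition \ref{PROP_HK}.
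\end{proof}

\subsection{Weights other than the Dice index}

One might try to obtain a different measure by using another overlap weight, such as the Jaccard index, in (\ref{eq_AVE}). The following weakening of \ax{AVE} covers such attempts.
\begin{itemize}
\item[] Weak Average (\ax{WAVE}). For some $k\ge1$, equation (\ref{eq_AVE}) holds with $\delta$ replaced by some real function $\omega$ that is invariant under relabeling players and vanishes when $S_1\cap\dots\cap S_k=\emptyset$.
\end{itemize}

\begin{proposition}\label{PROP_DICE}
A measure $\mu$ satisfies \ax{SYM}, \ax{DUP}, \ax{MWC}, \ax{WSEAT}, and \ax{WAVE} if and only if $\mu=aH$ for some $a\in\mR$. If $a\ne0$, then necessarily $k=2$, and $\omega(S,T)+\omega(T,S)=2\delta(S,T)$ whenever neither of the nonempty coalitions $S,T$ is a proper subset of the other.
\end{proposition}
\begin{proof}
Assume the axioms. From \ax{WAVE} and \ax{MWC} we obtain (\ref{eq_sum}), and hence \ax{CON}. We determine $k$ as in Abe (2026). By \ax{DUP}, all one-person games have a common value $a$. By (\ref{eq_sum}) and \ax{SYM}, $\mu(U_n)=\mu(K_{n,1})=an^{1-k}$. If $a=0$, then \ax{MWC} and \ax{WAVE} give $\mu=0$. Otherwise \ax{DUP} forces $k=2$.

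In the latter case, $\omega(S,T)$ depends only on $|S|$, $|T|$, and $|S\cap T|$. So \ax{OVL} holds and Proposition \ref{PROP_ORD} applies. If $H(A)=p/q$, then $H(pA)=H(U_q)$, and therefore $\mu(A)/p=\mu(pA)=\mu(U_q)=a/q$. Thus $\mu=aH$.

The averaging formula for $M(A)=\{S\}$ now gives $\omega(S,S)=1$. For $M(A)=\{S,T\}$, comparison with (\ref{eq_H}) gives $\omega(S,T)+\omega(T,S)=4|S\cap T|/(|S|+|T|)$. Conversely, $aH$ satisfies \ax{SYM} and \ax{WSEAT} by Proposition \ref{PROP_ORD}, and it satisfies \ax{DUP}, \ax{MWC}, and \ax{AVE} by Abe's characterization.
\end{proof}

\section{Application to the UNSC}\label{SEC_APL}

Proposition \ref{PROP_HK} lets us identify conclusions that do not depend on the overlap axiom. Following Abe (2026), let $(n_1,k_1;n_2,k_2)$ be the rule that requires $k_1$ of $n_1$ permanent members and $k_2$ of $n_2$ non-permanent members. A member of group $l$ has Deegan-Packel index $k_l/(n_l(k_1+k_2))$. Table \ref{TBL} lists the current rule and four small reforms that he compares.

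\begin{table}[htbp]
\centering
\caption{Deegan-Packel shares and concentration}\label{TBL}
\begin{tabular}{l|ccc}
\hline
Rule & Permanent & Non-permanent & $H$\\
\hline
$(5,5;10,4)$, current & $1/9$ & $2/45$ & $0.0815$\\
$(5,4;10,4)$ & $1/10$ & $1/20$ & $0.0750$\\
$(5,5;10,5)$ & $1/10$ & $1/20$ & $0.0750$\\
$(6,5;10,4)$ & $5/54$ & $2/45$ & $0.0712$\\
$(5,5;11,4)$ & $1/9$ & $4/99$ & $0.0797$\\
\hline
\end{tabular}
\end{table}

The first two reforms mix the current share vector with the uniform vector, with weights $3/4$ and $1/4$. Each of the last two spreads the total share of one group equally over a larger group. All four therefore reduce $\sum_ig_\alpha(DP_i)=h_\alpha(H_\alpha)$, by strict convexity. Hence each reform lowers concentration according to every measure that satisfies the axioms of Proposition \ref{PROP_HK} and has $\mu(U_1)>0$.

The ranking among the reforms is less robust. According to $H$, the rule $(5,5;10,5)$ is less concentrated than $(5,5;11,4)$. As $\alpha\to0$, their $H_\alpha$-values tend to $1/15$ and $1/16$, so the order is reversed for small $\alpha$. The axioms of Proposition \ref{PROP_HK} do not settle this comparison.

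\section{Conclusion}\label{SEC_CONC}

The ranking of monotonic voting games by the sum of squared Deegan-Packel indices follows, up to reversal and complete indifference, from four ordinal axioms. Proposition \ref{PROP_HK} separates two parts of the cardinal measure. Symmetry, replication, irrelevance of null players, consistency, and the seat property select the Deegan-Packel shares and the Hannah-Kay family. The restriction to pairwise overlaps selects the exponent two.

Like Abe (2026), we work on a domain that allows arbitrarily many players and disjoint winning coalitions, and our proofs use both features. We do not know whether comparable characterizations hold for a fixed player set, for proper games, or for weighted games.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abe, T. (2026). Measuring concentration of power in approval voting games. arXiv:2606.05655.
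\item Aleandri, M., Fragnelli, V., and Moretti, S. (2022). Lexicographic ranking based on minimal winning coalitions. arXiv:2207.07302.
\item Banzhaf, J. F. (1965). Weighted voting doesn't work: A mathematical analysis. \textit{Rutgers Law Review} 19, 317--343.
\item Deegan, J., and Packel, E. W. (1978). A new index of power for simple $n$-person games. \textit{International Journal of Game Theory} 7, 113--123.
\item Dumont, P., and Caulier, J.-F. (2005). The effective number of relevant parties: How voting power improves Laakso-Taagepera's index. MPRA Paper 17846.
\item Einy, E., and Peleg, B. (1991). Linear measures of inequality for cooperative games. \textit{Journal of Economic Theory} 53, 328--344.
\item Hannah, L., and Kay, J. A. (1977). \textit{Concentration in Modern Industry}. Macmillan.
\item Hardy, G. H., Littlewood, J. E., and P\'olya, G. (1952). \textit{Inequalities}, 2nd ed. Cambridge University Press.
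\item Holler, M. J. (1982). Forming coalitions and measuring voting power. \textit{Political Studies} 30, 262--271.
\item Krantz, D. H., Luce, R. D., Suppes, P., and Tversky, A. (1971). \textit{Foundations of Measurement}, Vol.~I. Academic Press.
\item Laruelle, A., and Valenciano, F. (2000). On the measurement of inequality in the distribution of power in voting procedures. Working paper.
\item Laruelle, A., and Valenciano, F. (2004). Inequality in voting power. \textit{Social Choice and Welfare} 22, 413--431.
\item Leinster, T. (2021). \textit{Entropy and Diversity: The Axiomatic Approach}. Cambridge University Press.
\item Petr\'oczy, D. G., and Csat\'o, L. (2024). Voting power in the Council of the European Union: A comprehensive sensitivity analysis. arXiv:2312.16878.
\item R\'enyi, A. (1961). On measures of entropy and information. \textit{Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability} 1, 547--561.
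\item Shapley, L. S., and Shubik, M. (1954). A method for evaluating the distribution of power in a committee system. \textit{American Political Science Review} 48, 787--792.
\item Shorrocks, A. F. (1984). Inequality decomposition by population subgroups. \textit{Econometrica} 52, 1369--1385.
\end{list}

\end{document}
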